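# ON THE NUMBER OF PARAMETERS NEEDED TO TEST STABILITY IN NONLINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider compact feasible sets
$$M[H,G]=\{x\in\mathbf R^n\mid H(x)=0,\ G(x)\ge 0\}$$
given by $m<n$ equations and $s$ inequalities of class $C^\infty$, where $m+s\ge1$. Guddat, Jongen and Rückmann showed that such a set keeps its homeomorphism type under all small perturbations exactly when the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. We determine how many parameters the necessity half of this theorem needs. Put $N=n+m+\min(s,1)$. (A) For every linear space of smooth perturbations of dimension less than $N$, some system violates MFCQ and yet has a feasible set that is stable under that space. (B) There is a space of dimension $N$, independent of the system, under which stability implies MFCQ. (C) If only those $C^2$-near systems that satisfy MFCQ are compared with one another, then every violation is still detected if and only if $m=0$, $s=0$, or $n-m$ is even.

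## 1. Introduction, main results

Fix integers $n>m\ge0$ and $s\ge0$ with $m+s\ge1$, and put
$$d=n-m,\qquad p=m+\min(s,1).$$
Thus $d\geq 1$ and $1\le p\le n$. Smooth means $C^\infty$. Gradients and multipliers are row vectors. A *system* is a smooth map $F=(H,G)=(h_1,\dots,h_m,g_1,\dots,g_s):\mathbf R^n\to\mathbf R^{m+s}$. Its feasible set is
$$M[F]=\{x\mid H(x)=0,\ G(x)\ge0\}.$$
At a feasible point $x$ we consider the following condition.

**(MFCQ)** $DH(x)$ is onto, and some $\xi\in\ker DH(x)$ satisfies $Dg_j(x)\xi>0$ for all $j$ with $g_j(x)=0$.

A feasible point violating (MFCQ) is called *singular*. A system without singular points is called *regular*. We use two results of Guddat, Jongen and Rückmann [4, Theorems A and B, Remark 3.4].

**(G1)** Near a nonsingular feasible point, $M[F]$ is a topological $d$-manifold with boundary. The point lies on the boundary exactly when an inequality is active.

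**(G2)** Let $F$ be regular, $M[F]$ compact, and $K$ a compact neighborhood of $M[F]$. If $\tilde F$ is sufficiently $C^1$-close to $F$ on $K$, then $M[\tilde F]\cap K$ is homeomorphic to $M[F]$.

The Stability Theorem of [4] also contains a converse: if $M[F]$ is compact and all systems in a $C^1$ Whitney neighborhood of $F$ have homeomorphic feasible sets, then $F$ is regular. Its proof modifies the data near one singular point and removes the other singular points by separate modifications. It therefore draws on an infinite-dimensional supply of perturbations. A parametric model has only finitely many parameters, and we ask how few can suffice.

**DEFINITION 1.1.** Let $V$ be a finite-dimensional linear subspace of $C^\infty(\mathbf R^n,\mathbf R^{m+s})$. A compact set $M[F]$ is *$V$-stable* if, for a compact neighborhood $K$ of it, $M[F+v]\cap K$ is homeomorphic to $M[F]$ for all sufficiently small $v\in V$. We call $V$ a *test space* if every system with a compact $V$-stable feasible set is regular.

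The choice of $K$ is immaterial. By (G2), stability under a test space is equivalent to regularity.

For metric stability, Robinson [14] showed that perturbations of the right-hand side already characterize (MFCQ). For homeomorphism type they do not. The set $\{x\in\mathbf R\mid x^3(1-x)\ge b\}$ is an interval for all small $b$, although the origin is singular for $b=0$. Our first theorem produces such an example for every space of small dimension, with no genericity assumption on the space.

**THEOREM A (Lower Bound Theorem).** *If $\dim V<n+p$, then there is a system with exactly one singular point whose feasible set is compact and $V$-stable.*

This bound is exact for all $n,m,s$.

**THEOREM B (Test Space Theorem).** *There is a test space of dimension $n+p$, each element of which adds one and the same function to all inequality constraints. For $p=1$ it consists of affine functions. For $p\ge2$ it consists of polynomial maps of degree at most three, composed with a fixed diffeomorphism of $\mathbf R^n$ onto a ball.*

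So the least number of parameters is $n+m$ for equations alone. It is $n+m+1$ as soon as inequalities are present, however many there are. Note that Theorem B concerns smooth systems, whereas [4] allows finite differentiability. For $p\ge2$ the coefficients of our polynomials come from a genericity argument.

The Stability Theorem has been extended to semi-infinite constraints [9], and the corresponding question has been studied for complementarity constraints [8]. Both works use full neighborhoods in function space. Small families have been studied for the different purpose of *restoring* a constraint qualification. Spingarn and Rockafellar [15] do this with right-hand sides. Bolte, Hochart and Pauwels [1] do it, for definable data, with a single constant added to all inequalities. Hamada, Hayano and Teramoto [5] determine which constraint qualifications hold in generic parameter families. In our problem the family is fixed first and the system is arbitrary, so generic normal forms are unavailable. We know of no earlier lower bound of the type in Theorem A, nor of a test space of this size.

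One may also weaken the hypothesis in another way. Regular systems are generic, so it is natural to compare only these. The proof in [4] compares a singular feasible set with a regular one, and [4, Remark 3.2] warns that the two regular sets on either side of a singularity may be alike.

**DEFINITION 1.2.** A compact set $M[F]$ is *essentially stable* if all regular systems in some $C^2$ Whitney neighborhood of $F$ have mutually homeomorphic feasible sets.

**THEOREM C (Parity Theorem).** *If $m=0$, $s=0$, or $d$ is even, then every system with a compact, essentially stable feasible set is regular. For all other $n,m,s$ there is a counterexample.*

Section 2 collects the lemmas. The three theorems are proved in Section 3, and Section 4 gives some consequences.

## 2. Lemmas and preliminary results

The first three lemmas serve Theorem A. In Lemmas 2.1 and 2.2 we assume $s\le1$. Systems then take values in $\mathbf R^p$, and (MFCQ) means that the active gradients are linearly independent.

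**LEMMA 2.1.** *Let $F_0$ be smooth near $x_0$, with no singular point other than possibly $x_0$. Then some system $F$ agrees with $F_0$ near $x_0$, has a compact feasible set, and has no singular point other than possibly $x_0$.*

PROOF. Choose a small closed ball $B$ about $x_0$. Let $\chi$ be a cut-off function equal to one near $B$, with compact support in the domain of $F_0$. Let $\psi$ be smooth and bounded, with zero set $B$. Put
$$F=\chi F_0-(1-\chi)(1,\dots,1)^T+\psi b,\qquad b\in\mathbf R^p.$$
For small $b$ the feasible set is bounded. For almost every $b$, zero is a regular value of both $F$ and $H$ outside $B$, by Sard's theorem. On $B$ the 1-jets of $F$ and $F_0$ agree. ∎

**LEMMA 2.2.** *Let $M[F]$ be compact with only one singular point $x_0$. Suppose that $F(x_0)=0$, $\operatorname{rank}DF(x_0)=p-1$, and $\lambda_0DF(x_0)=0$ for a row $\lambda_0$ with last entry one. Suppose there are smooth maps $\xi,\nu,\Phi$, defined near $(x_0,\lambda_0)$, such that*
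$$\lambda\,D(F+v)(x)\,\xi(x,\lambda)=\Phi(x,\lambda)+\nu(x,\lambda)\,(F+v)(x)\quad\text{for all }v\in V.\tag{2.1}$$
*Assume that $0\ne\xi(x_0,\lambda_0)\in\ker DF(x_0)$, and that $\Phi(x,\lambda)>0$ for $x\ne x_0$. Then $M[F]$ is $V$-stable.*

PROOF. Write $F+v=(F'_v,\varphi_v)$, where $\varphi_v$ is the last component. All components of $F'_v$ are equality constraints, and $DF'_v(x)$ is onto for $(x,v)$ near $(x_0,0)$. Put $Y_v=\{F'_v=0\}$.

Let $\Pi(x,v)$ be the orthogonal projection onto $\ker DF'_v(x)$. There is a unique row $\lambda(x,v)$ with last entry one such that $\lambda D(F+v)=D\varphi_v\,\Pi$. It is smooth and equals $\lambda_0$ at $(x_0,0)$. The vector field $\eta=\Pi\,\xi(x,\lambda(x,v))$ is tangent to $Y_v$ and nonzero near $(x_0,0)$. By (2.1),
$$D\varphi_v\,\eta=\Phi+\nu_p\varphi_v\quad\text{on }Y_v .$$
Choose flow-box coordinates $(t,z)$ on $Y_v$, depending smoothly on $v$, with $\eta=\partial_t$ and with $x_0$ as origin when $v=0$. For $\rho=\exp(-\int_0^t\nu_p\,dt)$ we obtain $\partial_t(\rho\varphi_v)=\rho\Phi$. Hence $\rho\varphi_v$ is strictly increasing in $t$. Fix a small box $[-a,a]\times D$, with $D$ a closed ball, such that $\rho\varphi_v$ is negative at $t=-a$ and positive at $t=a$ for all small $v$.

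Take a smooth function $u$ with $u(x_0)=0$ and $Du(x_0)\xi(x_0,\lambda_0)>0$. Choose its support so small that it meets $Y_v$ only in the interior of the box. Put $F^\varepsilon=F+\varepsilon ue_p$.

Near $(x_0,0)$ we have $\partial_t(\rho u)>0$. On the rest of the box, $\rho\Phi$ is bounded away from zero. We may therefore fix $\varepsilon>0$ so that $\rho(\varphi_v+\varepsilon u)$ has positive $t$-derivative throughout the box for all small $v$. Since (MFCQ) is an open condition, we may also arrange that $F^\varepsilon$ is regular.

In the box, the zero sets of $\varphi_v$ and $\varphi_v+\varepsilon u$ are graphs of continuous functions $D\to(-a,a)$ that agree on $\partial D$. Move one graph to the other by a piecewise linear map of each $t$-segment. This homeomorphism fixes the boundary of the box, so it extends by the identity to $Y_v$. It carries $M[F+v]$ to $M[F^\varepsilon+v]$. Now apply (G2) to $F^\varepsilon$. ∎

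The next lemma contains the construction behind the lower bound.

**LEMMA 2.3.** *Let $U\subset\mathbf R^n$ be open, and let $W\subset C^\infty(U,\mathbf R^p)$ be a linear space with $\dim W\le n-1$. Let $O\subset U\times(\mathbf R^p\setminus\{0\})$ be open and nonempty. Then there are $(x_0,\lambda_0)\in O$, a polynomial map $F$ of degree at most three, and a smooth map $\xi$ near $(x_0,\lambda_0)$, such that:*

(i) *$F(x_0)=0$, $\operatorname{im}DF(x_0)=\ker\lambda_0$, and $0\ne\xi(x_0,\lambda_0)\in\ker DF(x_0)$;*

(ii) *$\lambda Dw(x)\xi(x,\lambda)=0$ for all $w\in W$;*

(iii) *$\lambda DF(x)\xi(x,\lambda)\ge|x-x_0|^2$.*

PROOF. Shrink $O$ so that the linear map $w\mapsto\lambda Dw(x)$ has constant rank $r\le n-1$. Adjoin $n-1-r$ suitable linear maps to $W$ and shrink $O$ again, so that the rank is $n-1$ throughout. The common kernel of the rows $\lambda Dw(x)$ is then a line. After further shrinking, it is spanned by a smooth vector $\xi(x,\lambda)$ normalized by $\ell(\xi)=1$ for a fixed linear form $\ell$, and $D_\lambda\xi$ has constant rank $q$. This gives (ii).

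Fix $(x_0,\lambda_0)\in O$, say with $x_0=0$, and put
$$\xi_0=\xi(0,\lambda_0),\qquad S=D_x\xi(0,\lambda_0),\qquad T=\operatorname{im}D_\lambda\xi(0,\lambda_0)\subset\ker\ell,$$
$$\Lambda=\{\lambda\mid\lambda Dw(0)\xi_0=0\text{ for all }w\in W\}.$$
Near $\lambda_0$, the level set $\{\lambda\mid\xi(0,\lambda)=\xi_0\}$ coincides with the linear space $\Lambda$. By the rank theorem, $\Lambda=\ker D_\lambda\xi(0,\lambda_0)$.

The map $(x,\lambda)\mapsto(x,\xi(x,\lambda))$ also has constant rank. Its differential therefore has the same image at all points of a local fiber. So, for $\lambda\in\Lambda$ near $\lambda_0$,
$$\operatorname{im}D_\lambda\xi(0,\lambda)=T,\qquad\operatorname{im}\big(D_x\xi(0,\lambda)-S\big)\subset T.\tag{2.2}$$

Let $\mu^\perp$ denote the component of a row $\mu$ orthogonal to $\Lambda$. Define a linear map $A$ on $\mathbf R\xi_0\oplus T$ by
$$A\xi_0=0,\qquad A\big(D_\lambda\xi(0,\lambda_0)[\mu]\big)=(\mu^\perp)^T .$$
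Its image is a $q$-dimensional subspace of $\ker\lambda_0$. Since $n-1-q\ge p-1-q$, we can extend $A$ to $\mathbf R^n$ with image $\ker\lambda_0$. Every $\lambda\in\Lambda$ annihilates $A(T)$.

Choose a symmetric bilinear map $B$ with $B(\xi_0,\cdot)=-AS$, for example
$$B(x,y)=-\ell(x)ASy-\ell(y)ASx+\ell(x)\ell(y)AS\xi_0 .$$
Put $F_0(x)=Ax+\frac12B(x,x)$ and $\Phi_0(x,\lambda)=\lambda DF_0(x)\xi(x,\lambda)$. At the points $(0,\lambda)$ with $\lambda\in\Lambda$ near $\lambda_0$ we have $\Phi_0=0$. There, by (2.2),
$$D_\lambda\Phi_0[\mu]=\mu A\xi_0+\lambda A\,D_\lambda\xi[\mu]=0,\qquad D_x\Phi_0=\lambda A(D_x\xi-S)=0 .$$
Since $\lambda_0A=0$, we also have $D^2_\lambda\Phi_0(0,\lambda_0)[\mu,\mu]=2|\mu^\perp|^2$. Taylor's formula in the variables $(x,\lambda^\perp)$ now gives, near $(0,\lambda_0)$,
$$\Phi_0\ge\tfrac12|\lambda^\perp|^2-C_0|x||\lambda^\perp|-C_0|x|^2\ge-C|x|^2$$
with positive constants $C_0,C$.

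Finally, choose a homogeneous cubic $\kappa$ with $D\kappa(x)\xi_0=|x|^2$, and a vector $e$ with $\lambda_0e=1$. Near $(0,\lambda_0)$ we have $(\lambda e)D\kappa(x)\xi(x,\lambda)\ge\frac12|x|^2$. Thus $F=F_0+2(C+1)\kappa e$ satisfies (i) and (iii). ∎

We turn to the algebra behind Theorem B. Let $A$ be a $p\times n$ matrix and $P$ a $p$-tuple of symmetric $n\times n$ matrices, real or complex. Suppose that $\lambda A=0$ with $\lambda\ne0$. We call $(A,P)$ a *fold* if $A$ has rank $p-1$ and $\lambda P=\sum\lambda_iP_i$ is nondegenerate on $\ker A$. Failure to be a fold is the algebraic condition
$$\operatorname{rank}\begin{pmatrix}\lambda P&A^T\\A&0\end{pmatrix}<n+p-1 .\tag{2.3}$$

Let $a\mapsto(L(a),Q(a))$ be a linear map from $\mathbf R^n$ to real pairs of this format. Consider the equation
$$\lambda\,(A+L(a))=0,\qquad\lambda\ne0.\tag{2.4}$$
A real solution $(\lambda,a)$ is *transversal* if the derivative $(\mu,a')\mapsto\mu(A+L(a))+\lambda L(a')$ is onto $\mathbf R^n$.

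**DEFINITION 2.1.** For $2\le p\le n$, the pair $(L,Q)$ is *admissible* if the following hold.

(a) The equation $\lambda L(a)=0$ has real solutions with $\lambda\ne0$ and $a\ne0$, and all of them are transversal.

(b) The solutions $([\lambda],[a])\in\mathbf{CP}^{p-1}\times\mathbf{CP}^{n-1}$ for which $(L(a),Q(a))$ is not a fold form a set of dimension at most $p-3$. For $p=2$ this means that there are none.

**LEMMA 2.4.** *There is a nonempty open set of admissible pairs for which the first row $L_1:\mathbf R^n\to\mathbf R^n$ is invertible and for which, if $p\ge3$, deletion of the last component gives an admissible pair again.*

PROOF. The map $(L,\lambda,a)\mapsto\lambda L(a)$ is a submersion where $\lambda\ne0$ and $a\ne0$. By Sard's theorem, all solutions in (a) are transversal for almost every $L$. This property is open, since we may normalize $|\lambda|=|a|=1$.

If the first two rows are $L_1(a)=(0,a_2,\dots,a_n)$ and $L_2(a)=(a_1,0,\dots,0)$, then $(e_1^T,e_1)$ is a transversal solution. So solutions exist for all nearby $L$, and also for their truncations if $p\ge3$.

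Let $k$ be the dimension of the space of pairs. The complex solutions $(L,Q,[\lambda],[a])$ form a vector bundle over $\mathbf{CP}^{p-1}\times\mathbf{CP}^{n-1}$. This is an irreducible variety of dimension $k+p-2$. Condition (2.3) defines a proper subvariety, because $(L(a),Q(a))$ is arbitrary subject to $\lambda L(a)=0$. By the theorem on fiber dimension, (b) holds on a nonempty Zariski open set of pairs. The real points of that set are open and dense.

Invertibility of $L_1$ is also an open and dense condition. Intersecting these sets proves the lemma. ∎

**LEMMA 2.5.** *Let $(L,Q)$ be admissible. Let $(A,P)$ be real, with $\lambda_0A=0$ and $\lambda_0\ne0$.*

(i) *There are arbitrarily small $a$ for which $(\lambda_0,a)$ is a transversal solution of (2.4).*

(ii) *There are arbitrarily small real $a$ for which $(A+L(a),P+Q(a))$ is a fold.*

PROOF. (i) If $a\mapsto\lambda_0L(a)$ is invertible, take $a=0$. Otherwise choose $a_0\ne0$ in its kernel. Then $(\lambda_0,ta_0)$ solves (2.4) for all $t$. After replacing $\mu$ by $\mu/t$, the derivative tends, as $t\to\infty$, to the surjective map in Definition 2.1(a). Its minors are polynomials in $t$, so it is onto for all but finitely many $t$.

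(ii) A solution $(\lambda,a_0)$ as in Definition 2.1(a) has $L(a_0)\ne0$, since otherwise it would not be transversal. If $A=0$, we first add a small multiple of $(L(a_0),Q(a_0))$ and replace $\lambda_0$ by $\lambda$. Using (i), we may then assume that $A\ne0$ and that $(\lambda_0,0)$ is transversal. The real solutions $([\lambda],a)$ near $([\lambda_0],0)$ form a manifold of dimension $p-1$.

Let $Z\subset\mathbf{CP}^{p-1}\times\mathbf{CP}^n$ consist of the points $([\lambda],[\tau:a])$ such that $\lambda(\tau A+L(a))=0$ and $(\tau A+L(a),\tau P+Q(a))$ is not a fold. Consider an irreducible component $Z_0$ through $([\lambda_0],[1:0])$.

If $Z_0$ projects to a point of $\mathbf{CP}^n$, then $\dim Z_0\le p-2$, because $A\ne0$. Otherwise its projection is a projective variety of positive dimension and meets the hyperplane $\tau=0$. Then $Z_0\cap\{\tau=0\}$ is nonempty and has dimension at least $\dim Z_0-1$. Definition 2.1(b) again gives $\dim Z_0\le p-2$.

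So $Z$ contains no neighborhood of our point in the real $(p-1)$-manifold of solutions. ∎

The next two lemmas are classical in substance. The second rests on the completeness of nullity leaves, due to Chern and Lashof [2] and Hartman and Nirenberg [7]. We include the proofs.

**LEMMA 2.6.** *Let $\varphi(y,v)$ be smooth. Suppose that $D_y\varphi$ vanishes at $(y_0,v_0)$ and is a submersion there. Then there are points $(y,v)$ arbitrarily near $(y_0,v_0)$ such that $\varphi(\cdot,v)-\varphi(y,v)$ is a quadratic form, possibly degenerate, in smooth coordinates centered at $y$.*

PROOF. Among the nearby zeros of $D_y\varphi$, choose one where $D^2_y\varphi$ has maximal rank. The splitting lemma with parameters writes $\varphi=q(y')+\psi(u,v)$ near it, with $q$ nondegenerate of that rank. The map $D_u\psi$ is again a submersion. By maximality, $D_u^2\psi=0$ on the manifold $\{D_u\psi=0\}$. So the fields $\partial/\partial u_i$ are tangent to this manifold. Hence $\psi(\cdot,v)$ is locally constant at the chosen point. ∎

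**LEMMA 2.7.** *Let $h$ be smooth on an open set $\Omega\subset\mathbf R^n$. Suppose that $C=\{h=0,\ Dh=0\}$ is compact and nonempty, and let $B\subset\Omega$ be a compact neighborhood of $C$. Denote by $T_x$ the affine function tangent to $h$ at $x$. Then there are points $x\in B$ with $T_x$ arbitrarily small and $D^2h(x)$ nonsingular.*

PROOF. For small $\varepsilon$, the set $\Omega'=\{x\in B\mid|T_x|<\varepsilon\}$ misses $\partial B$ and is open. Let $k$ be the maximal rank of $D^2h$ on $\Omega'$, and let $O\subset\Omega'$ be the open set where it is attained. Suppose that $k<n$.

Locally, $Dh$ maps $O$ onto a $k$-manifold whose tangent space at $Dh(x)$ is $(\ker D^2h(x))^\perp$. So this kernel is constant on the local level sets of $Dh$, and these level sets are open pieces of affine subspaces.

Let $u$ be a smooth local field of nonzero kernel vectors. As long as the segment from $x$ to $x+tu(x)$ stays in $O$, both $Dh$ and the tangent function are constant on it. The same holds for nearby starting points. Differentiation gives
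$$D^2h(x+tu(x))\,(I+tDu(x))=D^2h(x).$$
A first exit point from $O$ would have the same tangent function, so it would lie in $\Omega'$. By the displayed identity it would have rank at least $k$, so it would lie in $O$. Thus the whole ray stays in $B$, which is impossible. ∎

From now on homology has coefficients in $\mathbf Z_2$.

**LEMMA 2.8.** *Let $X$ be a topological $d$-manifold with boundary, $d\ge1$.*

(i) *No germ of $X$ is homeomorphic to the germ at $0$ of $\{q=0\}\subset\mathbf R^{d+1}$, where $q$ is a nondegenerate quadratic form.*

(ii) *Suppose a germ of $X$ is homeomorphic to the germ at $0$ of a set $S\subset\mathbf R^k\times\mathbf R^l$. If, near $0$, the set $S$ contains $\mathbf R^k\times\{0\}$ and meets $\{0\}\times\mathbf R^l$ only at $0$, then $k=d$.*

(iii) *Let $X$ be compact and $\theta:X\to[0,\infty)$ continuous. Suppose that the zeros of $\theta$ in $X\setminus\partial X$ form a finite nonempty set $Z$. Then the sets $X_t=\{\theta\ge t\}$ cannot be homeomorphic to $X$ for all small $t>0$.*

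PROOF. The local homology of $X$ is concentrated in degree $d$ and has dimension at most one.

(i) If $q$ is definite, the vertex is isolated. Otherwise its link is a product of two spheres, and its local homology has total dimension three.

(ii) Inclusion of a small $k$-disk, followed by projection to $\mathbf R^k$, induces an isomorphism on local homology. It factors through the local homology of $S$ in degree $k$, which is therefore nonzero.

(iii) Suppose they are all homeomorphic to $X$. By invariance of domain, each component of $X_t$ without boundary is a component of $X$ without boundary. The numbers of such components agree, so every component of $X$ without boundary misses $Z$. The sequence of the pair $(X,X\setminus Z)$ then gives
$$0\to\mathbf Z_2^{|Z|}\to H_{d-1}(X\setminus Z)\to H_{d-1}(X)\to0 .$$
On the other hand, the manifolds $\{\theta>0\}$ and $X\setminus Z$ have the same interior, and hence the same homology. So $H_{d-1}(X\setminus Z)$ is the direct limit of the spaces $H_{d-1}(X_t)$. Its dimension is then at most $\dim H_{d-1}(X)$, a contradiction. ∎

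## 3. Proofs of Theorems A, B, C and comments

### Proof of Theorem A

If $s\ge2$, we take $g_2=\dots=g_s=1$ and project $V$ onto the first $p$ components. So we may assume $s\le1$.

*Case 1: the evaluation $v\mapsto v(x)$ is onto $\mathbf R^p$ for some $x$.* Then $p$ elements of $V$ form the columns of a matrix $E(x)$ that is invertible on an open set $U$. On $U$, the space $E^{-1}V$ is the sum of the constant maps and a space $W$ with $\dim W\le n-1$.

Apply Lemma 2.3 to the set $O$ of all $(x,\tilde\lambda)$ for which $\tilde\lambda E(x)^{-1}$ has positive last entry. We obtain $x_0,\tilde\lambda_0,\tilde F,\tilde\xi$. After multiplying $E$ by a positive constant, $\lambda_0=\tilde\lambda_0E(x_0)^{-1}$ has last entry one. Put
$$F=E\tilde F,\qquad\xi(x,\lambda)=\tilde\xi(x,\lambda E(x)).$$
The product rule and Lemma 2.3(ii), (iii) give (2.1), with
$$\Phi=\lambda E\,D\tilde F\,\xi\ge|x-x_0|^2,\qquad\nu=\lambda\,DE[\xi]\,E^{-1}.$$

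The point $x_0$ is singular, and the first $p-1$ rows of $DF(x_0)$ are independent. So a singular point $x$ near $x_0$ has $F(x)=0$ and $\lambda DF(x)=0$ for some $\lambda$ near $\lambda_0$. Then (2.1) forces $x=x_0$. Extend the germ of $F$ by Lemma 2.1 and apply Lemma 2.2.

*Case 2: the evaluation is nowhere onto.* On some open set $U$ it has constant rank, and there is a smooth nonzero row $\lambda(x)$ with $\lambda(x)v(x)=0$ for all $v\in V$. Let $k$ be the largest index with $\lambda_k\not\equiv0$. After shrinking $U$ we may assume $\lambda_k=1$.

Fix $x_0\in U$. By Lemma 2.1 there is a regular system $F^0$ with compact feasible set and $F^0(x_0)=0$. Choose a smooth $\theta\ge0$ that vanishes only at $x_0$ and equals one outside a compact subset of $U$. Put
$$F=F^0+(\theta-1)(\lambda F^0)\,e_k .$$
The first $k-1$ constraints are equalities. Where their perturbed versions hold in $U$, the $k$th components of $F^0+v$ and $F+v$ are $\lambda F^0$ and $\theta\lambda F^0$. These have the same sign, also at $x_0$. Thus $M[F+v]=M[F^0+v]$ for all $v\in V$, and (G2) gives $V$-stability. The positive factor $\theta$ does not affect (MFCQ) away from $x_0$, whereas $\lambda(x_0)DF(x_0)=0$. ∎

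### Proof of Theorem B

**The space.** For $p=1$ put $U=\mathbf R^n$ and $w_k(x)=x_k$. For $p\ge2$ choose $(L,Q)$ in the open set of Lemma 2.4 and put
$$w_k(x)=L(e_k)x+\tfrac12Q(e_k)(x,x)+x_k^3e_p,\qquad k=1,\dots,n.$$
Write $w_a=\sum a_kw_k$. For $p\geq 2$, let $U$ be a small open ball about $0$. In both cases we can arrange the following.

- **(V1)** If $p\ge2$, then for every $x\in U$ the pair $a\mapsto(Dw_a(x),D^2w_a(x))$ lies in the open set of Lemma 2.4.
- **(V2)** The first components of $w_1,\dots,w_n$ form a coordinate system on $U$.
- **(V3)** If $\lambda_p\ne0$, the map $x\mapsto(\lambda w_1(x),\dots,\lambda w_n(x))$ has finite fibers.

For $p\ge2$, (V3) holds because the equations of a fiber express each $x_k^3$ by terms of lower total degree. Their quotient ring is therefore finite-dimensional.

Let
$$V=\{b+w_a\mid b\in\mathbf R^p,\ a\in\mathbf R^n\}.$$
If $s\ge1$, the last component $v_p$ is added to every $g_j$. All notions involved are invariant under diffeomorphisms, so it suffices to show that $V$ is a test space for systems on $U$. We apply Lemma 2.5 at a point $x$ by adding $w_a-w_a(x)$, which leaves the constraint values at $x$ unchanged.

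**Notation.** Suppose that $M[F]$ is compact and $V$-stable and has a singular point. Fix $K$ and an open ball $\mathcal V\subset V$ about $0$ such that, for $v\in\mathcal V$, the set $M_v=M[F+v]\cap K$ lies in $\operatorname{int}K$ and is homeomorphic to $M_0$. A *singular pair* is a pair $(x,v)\in K\times\mathcal V$ with $x$ singular for $F+v$.

For $s\ge1$ put
$$g=\min_jg_j,\qquad J(x)=\{j\mid g_j(x)=g(x)\},\qquad\partial g(x)=\operatorname{conv}\{Dg_j(x)\mid j\in J(x)\}.$$
We write $H_v$ and $g_v=g+v_p$ for the perturbed functions. By the theorem of the alternative, a feasible point with $g_v(x)=0$ is singular if and only if
$$\lambda\left[\binom{DH(x)}{\gamma}+Dv(x)\right]=0\quad\text{for some }\lambda\ne0,\ \gamma\in\partial g(x).\tag{3.1}$$

For a nonempty index set $J'$, let $R(J')$ be the set where the functions $g_j$, $j\in J'$, agree and have affinely independent gradients. It is a submanifold of codimension $|J'|-1$. Let $F_{J'}$ be the restriction of $(H,g_j)$ to it, for any $j\in J'$. Carathéodory's theorem applied to $\gamma$ gives:

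**(∗)** If $(x,v)$ is a singular pair with $g_v(x)=0$, then $x$ is a critical zero of $F_{J'}+v:R(J')\to\mathbf R^p$ for some $J'\subset J(x)$.

By (∗) and Sard's theorem, applied to $H$ and to the maps $F_{J'}$, almost every constant $v$ gives a regular system. By (G1) and stability, **every $M_v$, $v\in\mathcal V$, is a compact topological $d$-manifold with boundary.**

Let $\mathcal S$ be the set of singular pairs at which $DH_v(x)$ is onto. At such a pair, $s\ge1$, $g_v(x)=0$, and $\lambda_p\ne0$ in (3.1).

**Step 1: $\mathcal S$ is nonempty.** Suppose it is empty. Then $m\ge1$.

Let $m\ge2$, and take a singular point $x$ of $M_0$. If $s\ge1$, make the inequalities inactive at $x$ by a small constant. Lemma 2.5(ii), applied to the first $m$ components, turns the 2-jet of $H_v$ at $x$ into a fold. By the Morse lemma, $M_v$ is then locally the cone of a nondegenerate quadratic form in $\mathbf R^{d+1}$. This contradicts Lemma 2.8(i).

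Let $m=1$. Suppose first that some $g_j$ is active at a singular point $x$ of $M_0$. Then $p=2$, and $A=D(h_1,g_j)(x)$ has first row zero. We claim that $A+Dw_a(x)$ has rank less than two for arbitrarily small $a\ne0$. If $A=0$, this follows from Definition 2.1(a). If $A\ne0$, solve $(1,\sigma)(A+Dw_a(x))=0$ for small $\sigma\ne0$, which is possible by (V2). Again by (V2), the first row of $A+Dw_a(x)$ is nonzero. We have found an element of $\mathcal S$, a contradiction.

So, for $m=1$, no inequality is active on the compact singular set of $M_0$. In the coordinates (V2), the first components of the elements of $V$ are exactly the affine functions. Apply Lemma 2.7 to $h_1$ on the part of $\operatorname{int}K$ where all inequalities are strict. It yields a small $v$ for which $H_v$ has a nondegenerate critical zero with no active inequality. This again contradicts Lemma 2.8(i).

For $s=0$ the set $\mathcal S$ is empty by definition, so that case is finished. From now on $s\ge1$.

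**Step 2: good pairs are dense in $\mathcal S$.** Call $(x,v)\in\mathcal S$ *good* if the functions $g_j$, $j\in J(x)$, coincide near $x$, and $x$ is a local minimum of $g_v$ on $Y_v=\{H_v=0\}$.

The set $\mathcal G=\{(x,\gamma)\mid\gamma\in\partial g(x)\}$ is a topological $n$-manifold. Indeed, $C|x|^2-g$ is convex on a given closed ball for large $C$. By Minty's parametrization [12], [13, Corollary 31.5.1], the subdifferential graph of a closed proper convex function on $\mathbf R^n$ is homeomorphic to $\mathbf R^n$. We use $\mathcal G$ to find a manifold along which $g$ is smooth; compare [3] for the semi-algebraic counterpart of this idea.

Let $\mathcal O\subset\mathcal S$ be relatively open and nonempty. Choose $(\bar x,\bar v)\in\mathcal O$ with $|J(\bar x)|$ minimal and, subject to this, with $\delta=\dim\partial g(\bar x)$ maximal. Choose $\delta+1$ indices $J'\subset J(\bar x)$ whose gradients at $\bar x$ are affinely independent, and put $R=R(J')$.

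Let $\bar\gamma$ be any solution of (3.1) at $(\bar x,\bar v)$. By Lemma 2.5(i), an arbitrarily small change of $\bar v$ makes the corresponding solution transversal, without changing $\bar x$ or $\bar\gamma$. For $p=1$ it is transversal already. By the implicit function theorem, for every $(x,\gamma)\in\mathcal G$ near $(\bar x,\bar\gamma)$ we can solve (3.1) for $(\lambda,a)$. Adjusting $b$, we obtain a pair $(x,v)\in\mathcal O$.

For these $x$, the extremal choice gives $J(x)=J(\bar x)$ and $\dim\partial g(x)=\delta$. So, near $(\bar x,\bar\gamma)$, the set $\mathcal G$ lies in the $n$-manifold
$$\mathcal A=\{(x,\gamma)\mid x\in R,\ \gamma\in\operatorname{aff}\{Dg_j(x)\mid j\in J'\}\}.$$
By invariance of domain, $\mathcal G=\mathcal A$ near this point. In particular, $J(x)=J(\bar x)$ for all $x\in R$ near $\bar x$, and $\bar\gamma$ lies in the relative interior of $\partial g(\bar x)$.

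The solutions $\bar\gamma$ of (3.1) form the intersection of $\partial g(\bar x)$ with a translate of the row space of $DH_{\bar v}(\bar x)$. We have just shown that this intersection misses the relative boundary. Hence the row space meets the direction space of $\partial g(\bar x)$ only in zero. That direction space is the conormal space of $R$, so $Y_{\bar v}$ and $R$ meet transversally at $\bar x$.

Now change $\bar v$ slightly, as above, so that the solution is transversal. The Lagrange equations for $g_v$ on $Y_v\cap R$ are
$$H_v(x)=0,\qquad(\lambda',1)\,D(F_{J'}+v)(x)=0,\qquad x\in R.$$
Their left sides form a submersion in $(x,\lambda',v)$ at our point. Indeed, constants vary the first part freely. By transversality, $\lambda'$ and the maps $w_a-w_a(\bar x)$ vary the second part freely while fixing the first. Eliminating $\lambda'$ and the equations $H_v=0$, we see that the family $g_v|_{Y_v\cap R}$ satisfies the hypothesis of Lemma 2.6.

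That lemma and an adjustment of $b_p$ give a nearby pair $(x,v)$ at which this function is a quadratic form in suitable coordinates. The associated $(x,\gamma)\in\mathcal A$ is near $(\bar x,\bar\gamma)$. So $(x,v)\in\mathcal O$, and $\gamma$ lies in the relative interior of $\partial g(x)$.

Choose coordinates $(y,y',z)$ on $Y_v$, centered at $x$, with $y\in\mathbf R^k$ and $z\in\mathbf R^\delta$, such that $Y_v\cap R=\{z=0\}$ and
$$g_v(y,y',0)=q(y)-|y'|^2,\qquad q\ge0 .$$
The functions $g_j+v_p$, $j\in J(x)$, agree on $\{z=0\}$. The convex hull of their $z$-gradients at the origin contains $0$ in its interior. So, for some $c>0$,
$$g_v(y,y',z)\le q(y)-|y'|^2-c|z|$$
near the origin. Thus $M_v$ locally contains the $y$-space and meets $\{y=0\}$ only at the origin. Lemma 2.8(ii) gives $k=d$. There are consequently no variables $y'$ or $z$, and $(x,v)$ is good.

**Step 3: there is $(x,v)\in\mathcal S$ such that $g$ is smooth near $x$ and $x$ is a nondegenerate local minimum of $g_v|_{Y_v}$.**

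If $p\ge2$, start from a good pair and apply Lemma 2.5(ii) to the 2-jet of $(H_v,g_v)$ at $x$. For the new $v$, the point $x$ is a nondegenerate critical zero of $g_v|_{Y_v}$. By the Morse lemma and Lemma 2.8(ii), it is a minimum.

If $p=1$, then $m=0$. The map $(x,v)\mapsto(x,-Dv)$ identifies $\mathcal S$ with an open subset $\mathcal G_0$ of $\mathcal G$. By Step 2, each $(x,\gamma)\in\mathcal G_0$ has $\gamma=Dg_j(x)$ for some $j$. A nonempty relatively open subset of the convex set $\partial g(x)$ is thus finite, so $\partial g(x)$ is a point. It follows that the projection $\Omega$ of $\mathcal G_0$ to $\mathbf R^n$ is open, and that $g$ is $C^1$ on $\Omega$.

Let $\Omega_j$ be the closure in $\Omega$ of the set of points $x$ that belong to a good pair and have $j\in J(x)$. These finitely many sets cover $\Omega$. On $\Omega_j$ we have $Dg=Dg_j$, and $D^2g_j$ is positive semidefinite.

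Along a segment in $\Omega$, consider the continuous function $t\mapsto Dg(x+tu)u$. Its lower right Dini derivative is everywhere nonnegative, since a sequence realizing it has a subsequence in a single relatively closed set $\Omega_j$. The function is therefore nondecreasing, and $g$ is locally convex on $\Omega$.

The singular set $C$ of $M_0$ is a nonempty compact subset of $\Omega$. By local convexity it has a compact neighborhood $B\subset\Omega$ with $g>0$ on $B\setminus C$. For every small $\gamma$, the function $g(x)-\gamma x$ attains its minimum over $B$ in the interior. So $Dg(\Omega)$ contains a ball. By Sard's theorem, $D^2g_j$ is nonsingular at some point of some $\Omega_j$, and hence at a good pair. This pair is as required.

**Step 4: the contradiction.** Write $v=(v',b_p)$, where $v'=(a,b_1,\dots,b_m)$. The nondegenerate minimum from Step 3 persists when $v'$ varies. So there is a smooth function $\beta$, on an open set of $v'$, with the following property: for $v=(v',\beta(v'))$, the function $g_v$ vanishes at an interior point of the manifold $M_v$.

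For each $J'$ consider
$$\Psi(x,\lambda,v')=\lambda\,(F_{J'}+v)(x),\qquad x\in R(J'),\ \lambda\in\mathbf R^p,\ v=(v',\beta(v')).$$
The set $\{\Psi=0,\ D_{v'}\Psi\ne0\}$ is a hypersurface. By Sard's theorem we can fix $v'$ that is a regular value of its projection to the $v'$-space, for all $J'$ at once.

Let $x$ be any interior point of $M_v$ with $g_v(x)=0$. It is singular by (G1). By (∗), there are $J'$ and $\lambda\ne0$ such that $\Psi$, $D_x\Psi$ and $D_\lambda\Psi$ all vanish at $(x,\lambda,v')$. If $D_{v'}\Psi$ were nonzero there, this would be a critical point of the projection. So $D_{v'}\Psi=0$, that is,
$$\lambda_i=-\lambda_p\frac{\partial\beta}{\partial b_i}(v')\quad(i\le m),\qquad\lambda w_k(x)=-\lambda_p\frac{\partial\beta}{\partial a_k}(v')\quad(k\le n).$$
The first equations show that $\lambda_p\ne0$ and determine $\lambda$ up to a factor. By (V3), the others leave only finitely many possibilities for $x$.

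Lemma 2.8(iii) now applies to $X=M_v$ and $\theta=g_v$. But $X_t=M_{v-te_p}$ is homeomorphic to $X$ for all small $t>0$. This contradiction proves Theorem B. ∎

**REMARK 3.1.** One might try to choose $V$ so that $a\mapsto\lambda Dw_a(x)$ is invertible for every $\lambda\ne0$. Every Lagrange function could then be tilted freely. For $p\ge2$ and odd $n$ this is impossible, because the determinant is an odd function of $\lambda$. Lemma 2.5 avoids this obstruction by making use of the multipliers at which invertibility fails.

### Proof of Theorem C

*The counterexample.* Let $m,s\ge1$ and $d=2r-1$. For $x=(y,z,u)\in\mathbf R^r\times\mathbf R^r\times\mathbf R^{m-1}$ put
$$H=(|y|^2-|z|^2,\ u),\qquad g_1=1-|x|^2,\qquad g_2=\dots=g_s=1 .$$
The origin is the only singular point.

If $\tilde F$ is $C^2$-near $F$, then $\tilde h_1$ has exactly one critical point near the origin on $\{\tilde h_2=\dots=\tilde h_m=0\}$. Call its value $c$. For a fixed small $\varepsilon>0$ and all $\tilde F$ sufficiently near $F$, the systems $\tilde F+te_1$ with $|t|\le\varepsilon$ are regular except at $t=-c$.

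So a regular $\tilde F$ is joined by a segment of regular systems to one of $\tilde F\pm\varepsilon e_1$. By (G2), $M[\tilde F]$ is homeomorphic to one of $M[F\pm\varepsilon e_1]$. These two sets are exchanged by $y\leftrightarrow z$. Hence $M[F]$ is essentially stable.

*The remaining cases.* Let $M[F]$ be compact with a singular point. We use the reduction in the necessity part of [4, proof of Theorem B]. For smooth $F$ it needs only cut-off polynomials with arbitrarily small coefficients and Sard's theorem, as in Lemma 2.1. Its perturbations can therefore be taken small in the $C^2$ Whitney topology. It produces, arbitrarily near $F$, one of the following.

(a) Two regular systems with compact feasible sets, one of which is homotopy equivalent to the other with a cell attached.

(b) A system with compact feasible set and exactly one singular point. At this point no inequality is active, $Dh_1,\dots,Dh_{m-1}$ are independent, and $h_m$ has a nondegenerate critical point on $Y=\{h_1=\dots=h_{m-1}=0\}$.

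In (a) the Euler characteristics differ. This settles $m=0$, where (b) cannot occur.

In (b), let $M_\pm$ be the regular feasible sets obtained by replacing $h_m=0$ with $h_m=\pm\varepsilon$. The shift is cut off outside a compact neighborhood $K$ of the feasible set. Let $(k,l)$ be the signature of the critical point, so that $k+l=d+1$.

*Case 1: $d$ is even.* Cut $M_\pm$ along the boundary of a small ball in Morse coordinates on $Y$. This sphere is transversal to the zero level. So, by (G2), the two outer parts are homeomorphic for small $\varepsilon$, and so are the two cuts. The inner parts have the homotopy types of $S^{k-1}$ and $S^{l-1}$, where $S^{-1}=\emptyset$. Since $k+l$ is odd, $\chi(M_+)-\chi(M_-)=\pm2$.

*Case 2: $s=0$ and $d=2r-1$.* We use Kervaire's semicharacteristic
$$\chi^*(X)=\sum_{i<r}\dim H_i(X)\pmod 2$$
and the argument of [10, Section 5]; see also [11]. The set $W=\{x\in Y\cap K\mid|h_m(x)|\le\varepsilon\}$ is a compact $2r$-manifold with boundary $M_+\sqcup M_-$. Up to homotopy it is $M_-$ with one cell attached. As $M_-$ is closed and of odd dimension, $\chi(W)$ is odd.

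Let $\rho$ be the rank of $H_r(W)\to H_r(W,\partial W)$, which is the rank of the intersection form. Counting dimensions in the exact sequence of $(W,\partial W)$ from this map downward, and using Lefschetz duality, gives
$$\chi^*(\partial W)\equiv\chi(W)+\rho\pmod2 .$$
The gradients of $h_1,\dots,h_{m-1}$ trivialize the normal bundle of $W$. So its Stiefel-Whitney classes of positive degree vanish, and with them its Wu classes. The intersection form is therefore alternating, and $\rho$ is even. Hence $\chi^*(M_+)\ne\chi^*(M_-)$.

In each case $M[F]$ is not essentially stable. ∎

**REMARK 3.2.** Case 2 limits the phenomenon described in [4, Remark 3.2]. For a compact feasible set with a single singular point of type (b), the two neighboring regular sets can be homeomorphic only if inequality constraints are present.

## 4. Some consequences

The proofs give slightly more than the theorems state.

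**COROLLARY 4.1.**

(i) *Let $s\ge1$ and let $V$ be a test space. For every $j$, the projection of $V$ onto the components $(H,g_j)$ has dimension at least $n+m+1$.*

(ii) *For any $s$, the right-hand side perturbations together with $n-1$ further smooth maps never span a test space.*

(iii) *For every ball $B\subset\mathbf R^n$ there is an $(n+p)$-dimensional space $V$ of polynomial maps of degree at most three with the following property. A smooth system with compact feasible set in $B$ is regular if and only if that set is $V$-stable.*

PROOF. The proof of Theorem A uses only the projection in (i), and any inequality may be numbered first. This gives (i). Part (ii) follows from (i) if $s\geq 1$, and from Theorem A if $s=0$. For (iii), map $B$ into $U$ by an affine change of variables and use the proof of Theorem B. ∎

The absence of a topological change between lower level sets does not exclude Kuhn-Tucker points [4, Remark 3.6]. Stability of a lower level set under one fixed family of $n+m+1$ parameters does exclude them at that level.

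**COROLLARY 4.2.** *There is a linear space $V$ of smooth perturbations of $(f,H,G)$, of dimension $n+m+1$ and depending only on $n,m,s$, with the following property. Let $f,H,G$ be smooth, let $M^t=\{x\in M[H,G]\mid f(x)\le t\}$ be compact, and let $(H,G)$ satisfy (MFCQ) on $M^t$. Then $M^t$ is $V$-stable if and only if $f|_{M[H,G]}$ has no Kuhn-Tucker point with value $t$.*

PROOF. Treat $t-f\ge0$ as a further inequality, as in [4, Section 4]. By the theorem of the alternative, the singular points of the enlarged system are exactly the Kuhn-Tucker points with value $t$. Apply Theorem B and (G2). ∎
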